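# O²-AFCL: Online Orthogonalization of Task Updates at Logarithmic Norm Cost for Overparameterized, Realizable Convex Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A server in Asynchronous Federated Continual Learning (AFCL) sees model updates but no data, which motivates keeping each new update orthogonal to those of earlier tasks. Every update then freezes a direction forever, and it is unclear how much capacity this wastes. We study $T$ closed convex tasks that share a solution of norm at most a known $R$. The learner can consult earlier tasks and has $T$ spare coordinates on which no task depends. We give a deterministic online method, **O²-AFCL**, that solves every task exactly, forgets nothing, makes exactly orthogonal updates, and has norm $O(R\log T)$ in every dimension. Orthogonalizing joint training or minimal-change training can instead require norm $R\sqrt T/2$. Some growth is unavoidable: every orthogonal learner that never forgets, even a randomized one, has worst-case mean squared norm $\Omega(R^2\log T)$. This lower bound is tight for tasks that are monotone in a common basis. For general tasks, a factor $\sqrt{\log T}$ in norm remains between our bounds. The method also extends to a server that receives only arbitrarily stale client updates.

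## 1 Introduction

Federated Learning (FL) trains one model on data that stays with its owners (McMahan et al., 2017). In its continual form the clients face a stream of tasks, and in AFCL they move through that stream at different speeds (Shenaj et al., 2023). The model must remain stable on old tasks and plastic enough for new ones.

Orthogonal projection is a standard tool for this balance. Most methods protect directions computed from old data (Farajtabar et al., 2020; Saha et al., 2021; Bakman et al., 2023). C²-AFCL (Anonymous) builds its interference subspace from the *updates* of old tasks instead, one vector per task. Its analysis bounds the projected gradient. This leaves open whether the directions that remain can solve the new task at all, and at what cost.

We study the idealized form of that constraint, in which the net update of each task is orthogonal to the net updates of all earlier tasks. We measure cost by the norm of the model, which for linear classifiers determines the normalized margin. For affine tasks the constraint is free, because successive minimum-norm solutions already have orthogonal increments. General convex tasks, including classification, raise two difficulties:

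- **Reuse.** A later task may need more movement in a direction that was already used. The learner must leave room for this before knowing whether it will happen.
- **Reversal.** Tasks may pull one direction back and forth. An orthogonal learner pays for every reversal.

Our method puts a price on movement in each direction, raises it where the learner has already moved, and follows a smoothed center of the feasible set. The main technical step shows that the resulting potential becomes concave in the price matrix once matrix entropy is added. A single move is then good for all prices at once.

For realizable convex tasks with a known norm bound $R$, access to earlier tasks, and spare coordinates, our contributions are the following.

- **Upper bound.** Exact orthogonality and zero forgetting are compatible with norm $O(R\log T)$. With tolerance $\varepsilon$, the norm is $O(R\log(2R/\varepsilon))$ for any number of tasks (Theorem 5.7).
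- **Lower bound.** A factor $\Omega(\sqrt{\log T})$ is necessary. It is the exact order for tasks that are monotone in a common basis (Theorem 5.8).
- **Extensions.** We treat stale updates, classification in high dimension without reserved coordinates, and bounded convex losses without a common solution (Corollaries 5.9–5.11).
- **Separations.** Orthogonalizing the standard training rules can cost a factor $\Omega(\sqrt T)$. So can requiring orthogonal row spaces instead of orthogonal vectors (Section 6).

## 2 Background and Related Work

**Orthogonal Continual Learning.** OGD (Farajtabar et al., 2020), GPM (Saha et al., 2021) and FOT (Bakman et al., 2023) project away from old gradients or features. Peng et al. (2023) relate such methods to an ideal learner that never forgets. Chaudhry et al. (2020) and Wang et al. (2023) assign orthogonal subspaces to tasks, and COLORS (2026) analyzes the capacity of such a scheme under an incoherence condition. We assume no incoherence and constrain only the update vectors.

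**Continual Learning as Projection.** Evron et al. (2022; 2023) identify continual linear regression and classification with successive projections onto convex sets. We adopt their task model. Avoiding forgetting generally requires remembering the old solution sets (Knoblauch et al., 2020). We grant that memory in order to isolate the cost of orthogonality.

**Nested Convex Body Chasing.** Bubeck et al. (2020) show that the Steiner point follows $T$ nested convex subsets of the unit ball of $\mathbb R^D$ with path length $O(\min\{D,\sqrt{D\log T}\})$. A path with length bound $\ell$ can be orthogonalized at norm $\ell$ (Section 4.2). However, length $\Omega(\sqrt{\min\{D,T\}})$ is unavoidable, so no bound on path length can give our theorem.

Our proof borrows the averaging of support functions from that work, and from Sellke (2020) the idea of averaging a convex conjugate. It also uses matrix entropy as in Tsuda et al. (2005), and minimax potentials in the style of Rakhlin et al. (2012). Completing a Bessel sequence to an orthogonal one is classical and goes back to Schur. We know of no earlier result on choosing such a sequence online under convex constraints.

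## 3 Problem Formulation and Preliminaries

Task $t$ is a closed convex set $C_t\subseteq\mathbb R^D$ of acceptable parameters. For example, a linear classification task with signed examples $z$ has constraints $\langle x,z\rangle\ge1$. A model is a pair $w=(x,b)$, where $x\in\mathbb R^D$ and $b$ consists of spare coordinates.

The learner starts at $w_0=0$ and outputs $w_t=(x_t,b_t)$ after seeing $C_t$. It is **orthogonal** if
$$\langle w_t-w_{t-1},\,w_s-w_{s-1}\rangle=0\qquad(s\ne t).\tag{1}$$
It has **tolerance $\varepsilon$** if $\operatorname{dist}(x_t,C_1\cap\dots\cap C_t)\le\varepsilon$ for all $t$. It **never forgets** if this holds with $\varepsilon=0$.

Some spare room is needed. Without it, the first update confines all later models to a hyperplane, and a second task can exclude that hyperplane.

Write $a_t=x_t-x_{t-1}$. We call numbers $\delta_t\ge0$ **admissible weights** for $(a_t)$ if
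$$\sum_t\frac{a_ta_t^\top}{\delta_t}\preceq I,\tag{2}$$
where $\delta_t=0$ is allowed only if $a_t=0$, and such terms are omitted. For an orthogonal learner, Bessel's inequality shows that $\delta_t=\|w_t-w_{t-1}\|^2$ is admissible, with total $\|w_T\|^2$. Cauchy–Schwarz then gives
$$\sum_{t\le T}|\langle v,a_t\rangle|\le\|v\|\,\|w_T\|\qquad\text{for all }v\in\mathbb R^D.\tag{3}$$
Thus spare coordinates cannot hide reversals: the final norm bounds the total variation of every linear prediction.

Throughout, $\log$ is the natural logarithm and $\|a\|_S=(a^\top Sa)^{1/2}$.

## 4 O²-AFCL: Orthogonal Updates via Pricing and Completion

The method has two stages. The first chooses a step and an admissible weight. The second completes the step to an orthogonal update. For $0<\varepsilon\le R$, let $N$ be the least integer $N\ge3$ such that
$$N\ge\big(56\,(R/\varepsilon)\log N\big)^2.\tag{4}$$
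Then $N=O\big((R/\varepsilon)^2\log^2(2R/\varepsilon)\big)$. Put $L=4\log N$, and rescale so that $R=1$.

---

**Algorithm 1:** O²-AFCL

**Input:** tolerance $\varepsilon$ and tasks $C_1,C_2,\dots$

**State:** $w=(x,b)=0$, $M=0$, and $K=$ the unit ball of $\mathbb R^N$.

1. **for** each task $t$ **do**
2. &emsp;**while** $x$ is farther than $\varepsilon$ from its projection $p$ onto $C_1\cap\dots\cap C_t$ **do**
3. &emsp;&emsp;call Step$\big(\{y:\langle p-x,y-p\rangle\ge0\}\big)$
4. &emsp;output $w_t=w$

**Step**$(\Gamma)$:

5. Set $K\leftarrow K\cap\Gamma$.
6. Minimize $\delta/4+V(K,x+a,M+aa^\top/\delta)$ over $x+a\in K$ and $\delta\in[1/N,2]$.
7. Complete $a$, with weight $7L^2\delta$, to an update $(a,c)$ orthogonal to all earlier ones.
8. Set $w\leftarrow w+(a,c)$ and $M\leftarrow M+aa^\top/\delta$.

---

### 4.1 Pricing Directions to Choose the Step

Step works in $\mathbb R^N$. As halfspaces arrive, Gram–Schmidt identifies the span of their normals isometrically with an initial block of coordinates. Line 6 always has a minimizer inside that block, and we choose one.

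The price matrices are $\mathcal S=\{S\succeq0:\operatorname{tr}S=L^{-2}\}$. Let $K$ be a nonempty closed convex subset of the unit ball, $G=S^{1/2}$, and $\xi\sim\mathcal N(0,I_N)$. Define
$$h_K(g)=\max_{y\in K}\Big\{\langle g,y\rangle-\tfrac12\|y\|^2\Big\},\qquad H_K(q,S)=\mathbb E\,h_K(q+\sqrt L\,G\xi),$$
$$U(K,x,S)=\max_{\|z\|\le1}\big\{\langle Gz,x\rangle-H_K(Gz,S)\big\},$$
$$W(K,x,S)=U(K,x,S)+e\,H_K(0,S).$$
The function $W$ is a budget for future movement in the seminorm $\|\cdot\|_S$. With the entropy $\operatorname{Ent}(S)=-\operatorname{tr}\big(S\log(L^2S)\big)$, the potential in line 6 is
$$V(K,x,M)=\max_{S\in\mathcal S}\big\{\operatorname{tr}(SM)+W(K,x,S)+2L\operatorname{Ent}(S)\big\}.\tag{5}$$
Line 6 is a convex program. We make no claim about its running time.

### 4.2 Completing the Step to an Orthogonal Update

Suppose steps $a_t$ and admissible weights $\delta_t$ are produced online. By (2), the matrix $\operatorname{diag}(\delta_s)-(\langle a_r,a_s\rangle)_{r,s}$ is positive semidefinite for every prefix. Each row of its Cholesky factor can be computed when the corresponding step arrives. These rows give $c_t\in\operatorname{span}(e_1,\dots,e_t)$ such that the vectors $(a_t,c_t)$ are orthogonal with squared norms $\delta_t$.

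Hence **online admissible weights yield an orthogonal learner with $\|w_T\|^2=\sum_t\delta_t$**, using one spare coordinate per step. For example, a path of length at most $\ell$ has admissible weights $\ell\|a_t\|$.

We also use the Cauchy–Schwarz inequality
$$\frac{(\sum_ja_j)(\sum_ja_j)^\top}{\sum_j\delta_j}\preceq\sum_j\frac{a_ja_j^\top}{\delta_j}.\tag{6}$$
It shows that consecutive steps can be merged by adding their weights. It also shows that the sum of $k$ paths has admissible weights equal to $k$ times the sum of their weights.

## 5 Theoretical Analysis

We state the assumptions, three lemmas and the main results. All proofs are in Appendix A.

**Assumption 5.1** (Convex Tasks.) Every $C_t$ is closed and convex, and the learner has access to all tasks seen so far.

**Assumption 5.2** (Joint Realizability.) The tasks have a common point of norm at most $R$, and $R$ is known.

**Assumption 5.3** (Spare Coordinates.) The model has additional coordinates on which no task depends.

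**Lemma 5.4** (Movement at a Fixed Price.) Let $K'\subseteq K$ be nonempty closed convex subsets of the unit ball of $\mathbb R^N$. For every $x$ and $S\in\mathcal S$, there is $y\in K'$ with
$$\|y-x\|_S+W(K',y,S)\le W(K,x,S)+\frac{4.5}{N}.$$

**Lemma 5.5** (Concavity in the Price.) For fixed $K$ and $x$, the function $S\mapsto W(K,x,S)+2L\operatorname{Ent}(S)$ is concave on $\mathcal S$.

**Lemma 5.6** (Guarantee for Step.) Suppose Step is called on halfspaces that share a point of norm at most $R$, each at distance greater than $\varepsilon$ from the current $x$. Then there are fewer than $N$ calls. The weights in line 7 are admissible and, in the original scale, have total at most $(56R\log N)^2$.

**Theorem 5.7** (Logarithmic Cost of Orthogonality.) Under Assumptions 5.1–5.3, the following hold in every dimension $D$, even if the tasks are chosen adaptively.

1. For $0<\varepsilon\le R$ and any number of tasks, Algorithm 1 is orthogonal, has tolerance $\varepsilon$, uses at most $N$ spare coordinates, and satisfies
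$$\|w_t\|\le56R\log N=O\big(R\log(2R/\varepsilon)\big).$$
2. For a known horizon $T\ge2$, a deterministic orthogonal learner with $T$ spare coordinates never forgets and satisfies
$$\|w_T\|=O(R\log T).$$

Call a task sequence **aligned** if, in some orthonormal basis, increasing any coordinate of a point of $C_t$ keeps it in $C_t$, for every $t$. The learner need not know this basis.

**Theorem 5.8** (Orthogonality Is Not Free.) Let $T\ge2$.

1. There is a distribution on aligned sequences of $T$ halfspaces, each sequence satisfying Assumption 5.2, on which every orthogonal learner that never forgets has
$$\mathbb E\|w_T\|^2\ge\tfrac1{13}R^2\log T.$$
The learner may be randomized and may have any number of spare coordinates. With tolerance $\varepsilon\le R/4$ and sufficiently many tasks, the corresponding bound is $\frac1{24}R^2\log(R/\varepsilon)$.
2. Under Assumptions 5.1–5.3, a deterministic orthogonal learner that knows $T$ never forgets on aligned tasks and has
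$$\|w_T\|^2\le6R^2\log(T+1).$$

We next replace access to old tasks by stale client updates. A *job* on a local set $C$ downloads the server's current parameters $\tilde x$. After an arbitrary delay, it reports $\tilde x$ and $u=\Pi_C(\tilde x)-\tilde x$, where $\Pi_C$ is Euclidean projection. A *sweep* is a time interval that contains a complete job on every local set.

**Corollary 5.9** (Arbitrary Staleness.) Let finitely many closed convex local sets satisfy Assumption 5.2, and let $0<\varepsilon\le R$. A server with $N$ spare coordinates that sees only the reports can, on every schedule, make fewer than $N$ updates, all mutually orthogonal, and keep $\|w\|\le56R\log N$. After $N$ disjoint sweeps, its parameters are within $\varepsilon$ of every local set and never change again.

**Corollary 5.10** (No Reserved Coordinates.) Fix in advance a stream of $n$ signed examples $z\in\mathbb R^D$, grouped into tasks, with $\|z\|\le1$. Suppose $\langle w^\star,z\rangle\ge1$ for all of them, where $\|w^\star\|\le R$ and $R$ is known. Let $\eta\in(0,1)$, take $N$ from (4) with $\varepsilon=1/4$, and put $\rho=56R\log N$. If
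$$D\ge16\rho^2\big(6N+4\log(n/\eta)\big),$$
then a randomized learner in $\mathbb R^D$ that stores its examples achieves the following with probability at least $1-\eta$. Its updates are orthogonal, $\|w_t\|\le\rho$, and $\langle w_t,z\rangle\ge1/4$ for every $t$ and every example seen by time $t$.

**Corollary 5.11** (No Common Solution.) Let $f_1,\dots,f_T$ be continuous convex functions from the ball of radius $R$ to $[0,1]$, with $T\ge2$ known. Put $F_t=\sum_{s\le t}f_s$. An orthogonal learner with access to past losses and $T$ spare coordinates achieves $\|w_T\|=O(R\log^2T)$ and
$$F_t(x_t)\le\max\Big\{1,\;2\min_{\|x\|\le R}F_t(x)\Big\}\qquad\text{for all }t.$$

## 6 Comparisons

Our comparisons are analytical, and we report no experiments.

### 6.1 Baselines

Two standard rules never forget. *Joint training* takes the minimum-norm point of $C_1\cap\dots\cap C_t$. *Minimal-change training* takes the point of that set closest to $x_{t-1}$.

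**Proposition 6.1.** For every $T$, there are closed convex tasks satisfying Assumption 5.2 on which both rules produce the same path, and every orthogonal learner that follows this path has $\|w_T\|\ge R\sqrt T/2$.

Thus the completion stage alone is insufficient, even with hindsight.

### 6.2 Orthogonal Subspaces

For matrix parameters, one may ask that the updates $A_t$ have orthogonal row spaces, so that $A_tA_s^\top=0$ for $s\neq t$. This is the hard version of the constraint that Wang et al. (2023) encourage by a penalty.

**Proposition 6.2.** There is a distribution on sequences of $T$ affine tasks, each sequence having a common solution of Frobenius norm $R$, with the following property. Every online learner that starts at zero, solves each task on arrival, and has orthogonal row spaces ends with expected Frobenius norm at least $R\sqrt T$. This holds with any number of spare columns.

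## 7 Conclusion

For realizable convex tasks with a known norm bound, access to old tasks, and spare coordinates, orthogonal task updates increase the required norm by a factor between $\Omega(\sqrt{\log T})$ and $O(\log T)$. The lower order is exact for aligned tasks. We have not closed the gap for general tasks. Our results concern capacity: they do not say that orthogonality alone prevents forgetting, and they do not bound memory or computation.

## References

- Anonymous. C²-AFCL: Cross-task Calibration for Asynchronous Federated Continual Learning. Manuscript.
- Bakman et al. (2023). Federated orthogonal training: Mitigating global catastrophic forgetting in continual federated learning. arXiv preprint.
- Bubeck, Klartag, Lee, Li, Sellke (2020). Chasing nested convex bodies nearly optimally. SODA.
- Chaudhry, Khan, Dokania, Torr (2020). Continual learning in low-rank orthogonal subspaces. NeurIPS.
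- COLORS (2026). Continual learning with consolidated orthogonal LoRA subspaces. arXiv:2612.17876.
- Dasgupta, Gupta (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures & Algorithms.
- Evron et al. (2022). How catastrophic can catastrophic forgetting be in linear regression? COLT.
- Evron et al. (2023). Continual learning in linear classification on separable data. ICML.
- Farajtabar, Azizan, Mott, Li (2020). Orthogonal gradient descent for continual learning. AISTATS.
- Knoblauch, Husain, Diethe (2020). Optimal continual learning has perfect memory and is NP-hard. ICML.
- McMahan et al. (2017). Communication-efficient learning of deep networks from decentralized data. AISTATS.
- Peng, Giampouras, Vidal (2023). The ideal continual learner: An agent that never forgets. ICML.
- Rakhlin, Shamir, Sridharan (2012). Relax and randomize: From value to algorithms. NeurIPS.
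- Saha, Garg, Roy (2021). Gradient projection memory for continual learning. ICLR.
- Sellke (2020). Chasing convex bodies optimally. SODA.
- Shenaj et al. (2023). Asynchronous federated continual learning. CVPR Workshops.
- Sion (1958). On general minimax theorems. Pacific Journal of Mathematics.
- Tsuda, Rätsch, Warmuth (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. JMLR.
- Wang et al. (2023). Orthogonal subspace learning for language model continual learning. Findings of EMNLP.

## A Theoretical Analysis for O²-AFCL

The function $h_K$ is convex and $1$-smooth, with gradient $\Pi_K$. Fix $K,x,S$, let $z_*$ attain the maximum defining $U(K,x,S)$, and put
$$X=\Pi_K(Gz_*+\sqrt L\,G\xi),\qquad y=\mathbb EX=\nabla_qH_K(Gz_*,S)\in K.$$
The gradient of the maximized function at $z_*$ is $G(x-y)$. First-order optimality over the unit ball therefore gives
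$$\langle Gz_*,x-y\rangle=\|x-y\|_S.\tag{7}$$
By convexity, $Gz_*$ maximizes $\langle q,y\rangle-H_K(q,S)$ over all $q$. Together with (7), this yields
$$U(K,x,S)=\|x-y\|_S+U(K,y,S).\tag{8}$$

### A.1 The Three Lemmas

*Proof of Lemma 5.4.* Take $z_*$ and $y$ as above for the set $K'$. Put $\psi=h_K-h_{K'}$ and $\Delta(q)=H_K(q,S)-H_{K'}(q,S)$. Using (8), and testing $U(K,x,S)$ with $z_*$, we obtain
$$\|x-y\|_S+U(K',y,S)=U(K',x,S)\le U(K,x,S)+\Delta(Gz_*).\tag{9}$$

We compare $\Delta(Gz_*)$ with $\Delta(0)$. Since $K'\subseteq K$ lie in the unit ball, $0\le\psi(g)\le2\|g\|+\frac12$. For $g=\sqrt L\,G\xi$ we have $\mathbb E\|g\|^2=1/L\le1/4$, so $(\mathbb E\psi(g)^2)^{1/2}\le3/2$.

A Gaussian change of variables gives
$$\Delta(Gz_*)=\mathbb E[Z\psi(g)],\qquad Z=\exp\Big(\frac{\langle z_*,\xi\rangle}{\sqrt L}-\frac{\|z_*\|^2}{2L}\Big).$$
Here $\mathbb EZ^L=\exp\big((L-1)\|z_*\|^2/2\big)\le e^{L/2}$. Also $Z\le e+e(Z/e)^{L/2}$, because $L\ge2$. Cauchy–Schwarz now gives
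$$\Delta(Gz_*)\le e\Delta(0)+\tfrac32\,e\cdot e^{-L/2}e^{L/4}\le e\Delta(0)+\frac{4.5}N.$$
Insert this into (9) and add $eH_{K'}(0,S)$ to both sides. ∎

*Proof of Lemma 5.5.* Fix a positive definite $S\in\mathcal S$. We show that the function has an affine majorant on $\mathcal S$ that touches it at $S$. This proves concavity on the positive definite matrices in $\mathcal S$, and continuity extends it to all of $\mathcal S$.

Let $S'\in\mathcal S$, $G'=S'^{1/2}$ and $E=G'-G$. For symmetric $Q$,
$$2\operatorname{tr}(G'QG)=\operatorname{tr}(QS')+\operatorname{tr}(QS)-\operatorname{tr}(EQE).\tag{10}$$

*The term $U$.* Take $z_*,X,y$ for $(K,x,S)$. Gaussian integration by parts gives $\mathbb E[X\xi^\top]=\sqrt L\,QG$, where
$$Q=\mathbb E\,\nabla^2h_K(Gz_*+\sqrt L\,G\xi).$$
The Hessian exists almost everywhere, and $Q$ is symmetric with $0\preceq Q\preceq I$. Since $X\in K$, every $z$ satisfies
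$$H_K(G'z,S')\ge\mathbb E\big[\langle G'z+\sqrt L\,G'\xi,X\rangle-\tfrac12\|X\|^2\big].$$
Consequently
$$U(K,x,S')\le\|x-y\|_{S'}-L\operatorname{tr}(G'QG)+\tfrac12\mathbb E\|X\|^2,$$
with equality at $S'=S$ by (7). The function $S'\mapsto\|x-y\|_{S'}$ is concave, and it is either identically zero or differentiable at $S$. Bound it by its tangent and apply (10). For a linear functional $\ell_1$,
$$U(K,x,S')\le U(K,x,S)+\ell_1(S'-S)+\tfrac L2\|E\|_F^2.\tag{11}$$

*The term $H$.* Let $Q_0=\mathbb E\,\nabla^2h_K(\sqrt L\,G\xi)\succeq0$. Smoothness, integration by parts and (10) give
$$\begin{aligned}H_K(0,S')&\le H_K(0,S)+L\operatorname{tr}(EQ_0G)+\tfrac L2\|E\|_F^2\\&\le H_K(0,S)+\tfrac L2\operatorname{tr}\big(Q_0(S'-S)\big)+\tfrac L2\|E\|_F^2.\end{aligned}\tag{12}$$

*The entropy.* Let $(s_i',u_i)$ and $(s_j,v_j)$ be orthonormal eigenpairs of $S'$ and $S$. The value $\operatorname{Ent}(S')$ lies below the tangent at $S$ by
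$$\operatorname{tr}(S'\log S'-S'\log S-S'+S)=\sum_{i,j}\langle u_i,v_j\rangle^2\Big(s_i'\log\frac{s_i'}{s_j}-s_i'+s_j\Big).$$
The inequality $\log r\le r-1$, with $r=\sqrt{s/s'}$, gives $s'\log(s'/s)-s'+s\ge(\sqrt{s'}-\sqrt s)^2$. This also holds for $s'=0$. The displayed sum is therefore at least $\|E\|_F^2$.

By (11) and (12), the quadratic error in $W$ is at most $\frac{1+e}2L\|E\|_F^2\le2L\|E\|_F^2$. The term $2L\operatorname{Ent}$ absorbs it. ∎

*Proof of Lemma 5.6.* Take $R=1$ and consider the first $n\le N$ calls. Each set $K$ is nonempty, since it contains the image of the common point's projection onto the span of the normals received.

Consider a call that changes $K$ to $K'$. With $a=y-x$, define
$$\Phi(y,\delta;S)=\frac\delta4+\operatorname{tr}(SM)+\frac{\|a\|_S^2}\delta+W(K',y,S)+2L\operatorname{Ent}(S).$$
This function is continuous. It is convex in $(y,\delta)\in K'\times[1/N,2]$, and it is concave in $S\in\mathcal S$ by Lemma 5.5. Both domains are compact and convex, so minimum and maximum can be exchanged (Sion, 1958).

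For fixed $S$, take $y$ from Lemma 5.4 and $\delta=2\|a\|_S+1/N$. This choice is allowed because $\|a\|_S\le2/L\le1/2$. It satisfies
$$\frac\delta4+\frac{\|a\|_S^2}\delta\le\|a\|_S+\frac1{4N}.$$
Hence the minimizer in line 6 obeys
$$\frac\delta4+V\Big(K',x+a,M+\frac{aa^\top}\delta\Big)\le V(K,x,M)+\frac5N.\tag{13}$$

The reflection that negates all coordinates outside the current span preserves $K'$, $x$ and $M$. It therefore preserves the convex objective in line 6. Averaging a minimizer with its reflection gives a minimizer inside the span, as claimed in Section 4.1.

It remains to bound $V$. We always have
$$-\tfrac12\le H_K(0,S)\le\tfrac1{2L},\qquad 0\le2L\operatorname{Ent}(S)\le\tfrac{2\log N}L=\tfrac12.$$
Initially $x=0$ and $h_K\ge0$, so $U\le0$ and $V\le\frac e{2L}+\frac12\le1$. At any time, taking $z=0$ gives $W\ge(e-1)H_K(0,S)\ge-1$. Thus $V\ge L^{-2}\|M\|_{\rm op}-1$. Summing (13) yields
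$$L^{-2}\|M\|_{\rm op}+\tfrac14\sum\delta\le7.$$
The weights $7L^2\delta$ are therefore admissible, with total at most $196L^2=(56\log N)^2$.

Finally, each step has $\|a\|>\varepsilon$, and an admissible weight is at least $\|a\|^2$. So $n\varepsilon^2<(56\log N)^2$, and (4) gives $n<N$. An $N$-th call cannot occur. ∎

### A.2 The Main Theorems

*Proof of Theorem 5.7.* Each halfspace in line 3 contains the current intersection and is farther than $\varepsilon$ from $x$. Lemma 5.6 and Section 4.2 give termination, the norm bound, and orthogonality of the individual steps. Sums over disjoint groups of orthogonal steps are orthogonal, which proves (1) and hence part 1.

For part 2, run the first stage with $\varepsilon=R/T$. Merge the steps within each task using (6), obtaining a path $\bar x_t$ with admissible weights of total at most $(56R\log N)^2$. Let $x_t$ be the projection of $\bar x_t$ onto $C_1\cap\dots\cap C_t$.

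The correction path $x_t-\bar x_t$ has increments of norm at most $2R/T$, so the constant weights $4R^2/T$ are admissible for it. By (6), the path $x_t$ has online admissible weights with total at most
$$2\big((56\log N)^2+4\big)R^2=O(R^2\log^2T).$$
Apply the completion of Section 4.2 to this path. ∎

*Proof of Theorem 5.8(1).* Let $J=\lfloor\log_8T\rfloor$ and $n=4^J$. By scaling we may take $R^2=2n$. For $i=1,\dots,n$, independently draw a uniform sign $\sigma_i$ and a level $J_i\in\{0,\dots,J\}$ with $\Pr(J_i\ge j)=4^{-j}$.

Block $i$ consists of the $J+1$ tasks
$$\sigma_i\langle x,e_i\rangle\ge2^{\min\{j,J_i\}},\qquad j=0,\dots,J.$$
Present the blocks in order, stopping after the first index $\tau$ with $\sum_{i\le\tau}4^{J_i}\ge n$. Then $\tau\le n$, so at most $(J+1)4^J\le T$ tasks are used. Repeat the last task to reach length $T$.

The tasks are aligned, and $\sum_{i\le\tau}\sigma_i2^{J_i}e_i$ solves them with squared norm below $2n$. Since $\mathbb E4^{J_i}=1+3J/4$, Wald's identity gives
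$$\mathbb E\tau\ge\frac n{1+3J/4}.\tag{14}$$

Condition on the learner's randomness and on a history in which block $i$ is reached. Fix $\sigma_i$ and consider the run with $J_i=J$. Let $y_{-1}$ be the value of $\sigma_i\langle x,e_i\rangle$ before the block, $y_j$ its value after task $j$, and $\delta_j$ the squared norm of the full update at task $j$.

Whenever $J_i\ge j$, the actual run agrees with this one through task $j$. The expected contribution of the block to $\|w_T\|^2$ is therefore at least $\sum_j4^{-j}\delta_j$. By (2), $\sum_j(y_j-y_{j-1})^2/\delta_j\le1$. Cauchy–Schwarz gives
$$\sum_{j=0}^J4^{-j}\delta_j\ge\Big(\sum_{j=0}^J2^{-j}(y_j-y_{j-1})\Big)^2.$$
Since $y_j\ge2^j$, the sum in parentheses equals
$$-y_{-1}+\sum_{j=0}^{J-1}2^{-j-1}y_j+2^{-J}y_J\ \ge\ \frac J2+1-y_{-1}.$$
The mean of $y_{-1}$ over $\sigma_i$ is zero. By Jensen's inequality, each block that is reached contributes at least $(J+2)^2/4$ in expectation. With (14),
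$$\mathbb E\|w_T\|^2\ge\frac{n(J+2)^2}{3J+4}\ge\frac{J+2}6R^2\ge\frac{R^2\log T}{13}.$$

For tolerance $\varepsilon$, take $J=\lfloor\log_2(R/\varepsilon)-3/2\rfloor$. In the scale $R^2=2n$ we then have $\varepsilon\le1/2$, so $y_j\ge2^{j-1}$. The bound loses a factor of four, and $J+2\ge\log(R/\varepsilon)$. ∎

*Proof of Theorem 5.8(2).* Take $x_t=\Pi_{C_t}(x_{t-1})$ and work in the aligning basis. Since $x_t+e_i\in C_t$, the projection inequality gives $a_{t,i}\ge0$. The path is coordinatewise increasing, so it never forgets. Projections do not increase the distance to a common solution. Hence $\|x_t\|\le2R$ and $\|a_t\|\le R$.

Put $\gamma_t=\langle a_t,x_t\rangle+2R^2/T$, which is available online. Then $\sum_t\gamma_t\le\|x_T\|^2+2R^2\le6R^2$.

For the analysis, put $p_t=x_t+x_T/T$, so that $\langle a_t,p_t\rangle\le\gamma_t$. Omit coordinates that never move. For every $v$, Cauchy–Schwarz gives
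$$\sum_t\frac{\langle v,a_t\rangle^2}{\gamma_t}\le\sum_iv_i^2\sum_t\frac{a_{t,i}}{p_{t,i}}\le\sum_iv_i^2\sum_t\log\frac{p_{t,i}}{p_{t-1,i}}\le\|v\|^2\log(T+1).$$
Thus the weights $\gamma_t\log(T+1)$ are admissible, and Section 4.2 applies. ∎

### A.3 The Corollaries

*Proof of Corollary 5.9.* A report with $u\ne0$ defines the halfspace
$$\Gamma=\{y:\langle u,y-\tilde x\rangle\ge\|u\|^2\}.$$
It contains the reporting client's set, whatever the delay. The server caches these halfspaces and calls Step whenever one is farther than $\varepsilon$ from $x$. Lemma 5.6 gives the claims about the updates and the norm.

Among $N$ disjoint sweeps, one contains no call. During it, each local set $C$ has a report with $\tilde x=x$, and
$$\operatorname{dist}(x,C)=\|u\|=\operatorname{dist}(x,\Gamma)\le\varepsilon$$
unless $u=0$, in which case $x\in C$. Every later halfspace contains a local set, so it triggers no call. ∎

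*Proof of Corollary 5.10.* Choose a uniformly random $N$-dimensional subspace $\mathcal V$, with projector $P$. For a unit vector $z$ and $\beta>1$, Lemma 2.2 of Dasgupta and Gupta (2003) states that
$$\Pr\big(\|Pz\|^2\ge\beta N/D\big)\le\exp\big(N(1-\beta+\log\beta)/2\big).$$
For $\beta\ge6$, the right side is at most $e^{-N\beta/4}$. Take $\beta=6+4\log(n/\eta)/N$. With probability at least $1-\eta$, all examples satisfy $\|Pz\|\le1/(4\rho)$.

On this event, $(I-P)w^\star$ satisfies every constraint $\langle x,z\rangle\ge3/4$. Apply Theorem 5.7(1) to these constraints in $\mathcal V^\perp$, using $\mathcal V$ for the spare coordinates. The tolerance costs at most $1/4$ in margin, and the spare part costs at most $\rho\|Pz\|\le1/4$. ∎

*Proof of Corollary 5.11.* Let $\theta_t$ be the least number in $\{1,2,4,\dots\}$ that is at least $\min F_t$. It is nondecreasing and defines at most $k=1+\lceil\log_2T\rceil$ phases. Within a phase, the sets $\{x:\|x\|\le R,\ F_t(x)\le\theta_t\}$ are nested and nonempty. Run a fresh copy of the path from Theorem 5.7(2) in each phase. This gives the loss bound.

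The resulting path is a sum of at most $2k$ paths: each copy, held constant after its phase, and one jump that cancels it when the next phase begins. A jump has norm at most $R$ and admissible weight $R^2$. By (6), the total weight is $O(k^2R^2\log^2T)$. Apply Section 4.2. ∎

### A.4 The Comparisons

*Proof of Proposition 6.1.* In $\mathbb R^{T+1}$, put $p_0=0$ and
$$p_t=(t\bmod2)\,e_0+2\sum_{1\le j<t}e_j+e_t,\qquad C_t=\operatorname{conv}\{p_t,\dots,p_T\}.$$
For $t>s\ge1$, both $\langle p_t-p_s,p_s\rangle$ and $\langle p_t-p_s,p_s-p_{s-1}\rangle$ are nonnegative. Indeed, coordinate $0$ contributes at least $-1$, coordinate $s$ contributes $1$, and the others contribute zero. Hence $p_s$ is the projection of both $0$ and $p_{s-1}$ onto $C_s$.

The common point $p_T$ has norm at most $R=2\sqrt T$. Applying (3) with $v=e_0$ gives $\|w_T\|\ge T=R\sqrt T/2$. ∎

*Proof of Proposition 6.2.* Use matrices with $T$ rows. Task $t$ fixes entry $t$ of the first column to $\sigma_tR/\sqrt T$, with independent uniform signs $\sigma_t$. Whatever the previous value of this entry, $\mathbb E\|A_te_1\|\ge R/\sqrt T$.

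Let $P_t$ project onto the row space of $A_t$. These spaces are orthogonal, so $\sum_t\|P_te_1\|^2\le1$. Therefore
$$\sum_t\|A_te_1\|\le\sum_t\|A_t\|_F\|P_te_1\|\le\Big(\sum_t\|A_t\|_F^2\Big)^{1/2}=\Big\|\sum_tA_t\Big\|_F.$$
Taking expectations proves the claim. ∎
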